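# How Much Can Random Projections Help? Tight Limits for Private LoRA on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Düngler, Schölkopf and Sanyal showed that a rank-$r$ Wishart projection amplifies the privacy of a noisy gradient. We determine how much data such projections can save over full private gradient descent, across all convex Lipschitz losses, at constant accuracy. For vector parameters they save only a constant factor. For an $n\times d$ matrix with $n\le d$, the largest saving of their mechanism is $\Theta(\sqrt{1+n/r})$, whatever the value of $d$. For square matrices it is $\Theta(\sqrt{d/r})$ when one LoRA factor is frozen, and $\Theta(d^{3/4}/\sqrt r)$ when both are trained. The last rate is polynomially larger than counting parameters predicts. No Gaussian-private algorithm without preferred row or column directions can save more than $O(d^{3/4})$, so rank-one LoRA is extremal. One explicit loss attains all of these bounds.

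## 1 Introduction

Differentially private (DP) fine-tuning often uses low-rank updates such as LoRA [8], on the grounds that fewer trainable parameters absorb less noise [24]. Hu, Düngler, Schölkopf and Sanyal [9] made a version of this argument precise. Their mechanism M2 adds Gaussian noise to an $n\times d$ gradient and multiplies the result by a rank-$r$ Wishart matrix. They prove that this reduces the effective sensitivity to about $\sqrt{r/d}$ times its original value, and they report accuracy gains on a convex task. They leave open when and why the projection improves utility.

Amplification alone does not settle the matter, because the Wishart matrix also enlarges the noise by about $\sqrt{d/r}$. Under their accounting, each entry of the update carries at least as much noise variance as in full private gradient descent (DP-GD). Any advantage must come from the shape of the noise.

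We measure this advantage in data. An algorithm that is $\mu$-Gaussian DP on $N$ records has *budget* $\nu=N\mu/2$, so at fixed privacy the budget is proportional to the sample size. Let $\mathrm{err}(\mathcal A,S)$ be the expected excess loss of $\mathcal A$ on a convex instance $S$. Let $\mathrm{err}_{\rm GD}(S,\nu)$ be that of optimally tuned DP-GD with budget $\nu$. Section 2 gives the details.

**Definition 1 (Gain).** The *gain* of a class of algorithms is the least $\Gamma\ge1$ such that
$$\mathrm{err}_{\rm GD}(S,\nu')\le 2\,\mathrm{err}(\mathcal A,S)+\Gamma\,\frac{\nu}{\nu'}$$
for every instance $S$, every $\mathcal A$ in the class with budget $\nu\ge1$, and every $\nu'>0$.

Thus, whenever the class reaches error $\beta$, DP-GD reaches error $3\beta$ on the same loss with $\Gamma/\beta$ times the data.

**Theorem 2 (Gains of low-rank methods).** Let $n,r\le d$. For $n=1$, all four classes below have gain $\Theta(1)$. For $n\ge2$, their gains have the following orders.

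| Class | Gain | Gain when $n=d$ |
|---|---|---|
| M2 (fresh projection at each step) | $\sqrt{1+n/r}$ | $\sqrt{d/r}$ |
| LoRA-FA (one factor frozen) | $\sqrt{d/r}\,^\dagger$ | $\sqrt{d/r}$ |
| LoRA (both factors trained) | $\sqrt{d/r}\,^\dagger+(nd(n+r))^{1/4}/\sqrt r$ | $d^{3/4}/\sqrt r$ |
| All basis-free algorithms | $\sqrt d\,^\dagger+\sqrt n\,d^{1/4}$ | $d^{3/4}$ |

Upper and lower bounds match up to absolute constants, except in the terms marked $\dagger$. There the lower bound loses a factor $\log(ed/r)$, with $r=1$ in the last row. The last column has no logarithmic loss.

Our contributions are as follows.

(i) We construct a convex loss on $d\times d$ matrices for which the required budget is $\Theta(d)$ for DP-GD, $\Theta(\sqrt{rd})$ for M2 and LoRA-FA, and $\Theta(\sqrt r\,d^{1/4})$ for LoRA.

(ii) We prove that no convex Lipschitz loss gives a larger separation at constant accuracy.

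(iii) We show that the amplification of [9] saves only a constant factor once $r\ge n$, however small $r/d$ is.

**Organization.** Section 2 defines the algorithms and a geometric quantity used to compare them. Section 3 presents the example, and Section 4 the matching limits. Section 5 discusses earlier work and open questions. Complete proofs are in the appendices.

## 2 Preliminaries

The variable $W\in\mathbb R^{n\times d}$ is the update to a pretrained matrix. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\|X\|_{L^m}=(\mathbb E\|X\|^m)^{1/m}$. The letter $\Xi$ denotes a standard Gaussian matrix, and $\lesssim$ hides absolute constants.

A record is a convex $1$-Lipschitz function $\ell$ of $W$, and $\nabla\ell$ is its least-norm subgradient. A dataset $S=(\ell_1,\dots,\ell_N)$ has loss $L=\frac1N\sum_i\ell_i$. It is an *instance* if $L$ has a minimizer of norm at most $1$. We set $\mathrm{err}(\mathcal A,S)=\mathbb EL(\mathcal A(S))-\min L$.

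**Privacy.** An algorithm is $\mu$-Gaussian DP [5] if replacing one record changes $\Phi^{-1}(\Pr[\mathcal A(S)\in F])$ by at most $\mu$, for every event $F$. Here $\Phi$ is the standard normal distribution function. Let $S_0$ be the dataset whose records are all zero. Replacing records one at a time gives
$$\Phi^{-1}(\Pr[\mathcal A(S)\in F])\le\Phi^{-1}(\Pr[\mathcal A(S_0)\in F])+2\nu. \tag{1}$$

A *noisy step* on a parameter $\theta$ is
$$\theta\leftarrow\theta-\eta_t\Big(\frac1N\sum_i\frac{\nabla_\theta\ell_i}{\max(\tau_t,\|\nabla_\theta\ell_i\|)}+\frac{\Xi_t}{\nu_t}\Big),$$
where $\eta_t,\tau_t,\nu_t$ are fixed in advance. By composition [5], a sequence of noisy steps has budget $\nu=(\sum_t\nu_t^2)^{1/2}$. We allow $\tau_t=0$, with $0/0=0$. This is the limit of small clipping thresholds.

**Algorithms.**

- *DP-GD* takes $T$ noisy steps on $W$ from $W_0=0$, with $\tau_t=1$, $\eta_t=\eta\ge0$ and $\nu_t=\nu/\sqrt T$. It outputs the average of $W_0,\dots,W_{T-1}$. The quantity $\mathrm{err}_{\rm GD}$ is the infimum of its error over $\eta$ and $T$.
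- *LoRA* starts from $B=0\in\mathbb R^{n\times r}$ and from $A\in\mathbb R^{r\times d}$ with independent $N(0,1/r)$ entries. Each noisy step acts on $B$, on $A$, or on the pair. The output is the final product $BA$.
- *LoRA-FA* is LoRA with steps on $B$ only.
- *M2* releases $Y_t=(g_t+\sigma_t\Xi_t)M_t$ and outputs a fixed linear combination $\sum_t\eta_tY_t$. Here $M_t=Z_tZ_t^\top/r$, with a fresh standard Gaussian $Z_t\in\mathbb R^{d\times r}$. The query $g_t$ satisfies $\|g_t\|\le1$ and may depend on the data and on earlier releases.

For M2 we write $\sigma_t=\sqrt{r/d}/\nu_t$ and assign the budget $(\sum_t\nu_t^2)^{1/2}$. This is the accounting of [9] with captured fraction $\alpha=r/d$ and no charge for the failure event. It favours M2, so our upper bound also applies under their accounting. Our lower bound uses one step, for which their theorem allows $\alpha=O(r/d)$ in $(\varepsilon,\delta)$-DP once $r\ge C\log(n/\delta)$.

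A random matrix $X$ is *bi-invariant* if $UXV^\top$ has the same law as $X$ for all orthogonal $U,V$. A Gaussian DP algorithm is *basis-free* if $\mathcal A(S_0)$ is bi-invariant. It is *isotropic* if the law of $\mathcal A(S_0)$ is invariant under all orthogonal maps of $\mathbb R^{nd}$.

LoRA is basis-free. DP-GD is isotropic, and remains so with any clipping threshold, step schedule, momentum, weight decay towards $W=0$, or temporally correlated noise. For $n=1$ the two notions coincide.

**Width.** Let $K_\gamma=\{L\le\min L+\gamma\}$, and let $\mathcal C_\gamma$ be the closed convex cone it generates. Define
$$w(\gamma)=\mathbb E\,\mathrm{dist}(\Xi,\mathcal C_\gamma)\le\sqrt{nd},$$
except that $w(\gamma)=0$ if $0\in K_\gamma$. The following tool is proved in Appendix B.

**Proposition 3.** For every instance, every $\gamma\ge0$ and every $\nu>0$,
$$\mathrm{err}_{\rm GD}(S,\nu)\le\gamma+10\,\frac{w(\gamma)+1}{\nu}.$$

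## 3 A Loss on Which Low Rank Helps

### 3.1 Setting and Main Theorem

Fix $1\le k<n$, and let $W^\flat$ consist of rows $2,\dots,k+1$ of $W$. Define
$$h(W)=(1-W_{11})_+,\qquad q(W)=\|W^\flat\|_*/\sqrt k .$$
In the dataset $S_k$, three quarters of the records equal $h$ and the rest equal $q$. The task is to make one edit while leaving $k$ other outputs undisturbed. Both functions are convex, nonnegative and $1$-Lipschitz. They vanish at $e_1e_1^\top$, so $S_k$ is an instance.

**Theorem 4 (Separation).** For each $\beta\in(0,1)$ there is a constant $C_\beta$ such that the following hold on $S_k$.

(a) Every isotropic algorithm with budget at most $\sqrt{kd}/8$ has error at least $1/64$.

(b) One step of M2, or of LoRA-FA, has error at most $\beta$ with budget $C_\beta\sqrt{rd}$.

(c) If $k=1$ and $d\ge C_\beta r$, LoRA-FA has error at most $\beta$ with budget $C_\beta\sqrt r\log(ed/r)$.

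(d) Two steps of LoRA have error at most $\beta$ with budget $C_\beta\sqrt r\,\big(kd/(k+r)\big)^{1/4}$.

### 3.2 Proof Sketch

Scale the noise to have unit variance per entry. A budget $\nu$ then buys a signal of order $\nu$ in $W_{11}$, which must exceed the value of $q$ on the noise. This value is of order $\sqrt{kd}$ for Gaussian noise, and at most of order $\sqrt{rd}$ for noise of rank $r$. That explains (a) and (b).

With a frozen factor, all noise in the second row stays in one $r$-dimensional subspace. Later steps can erase it, which gives (c).

When both factors are trained, each moves by about $\nu$. Their product carries a signal of order $\nu^2/\sqrt r$, which gives (d). Appendix C has the details.

### 3.3 Comparison with Parameter Counting

For $n=d$, LoRA trains $2rd$ parameters in place of $d^2$. Since privacy costs the square root of the dimension in the worst case [2], one expects a saving of $\sqrt{d/r}$. Part (d) saves a further factor $d^{1/4}$. This factor persists at $r=d$, where LoRA has more parameters than the full model.

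## 4 Limits on the Gain

### 4.1 Main Theorem

An accurate low-rank algorithm forces the width to be small. Proposition 3 then makes DP-GD accurate too.

**Theorem 5 (Accuracy bounds the width).** Let $S$ be an instance, let $\mathcal A$ have budget $\nu\ge1$, and suppose $\gamma=2\,\mathrm{err}(\mathcal A,S)$ is finite. Then
$$w(\gamma)\lesssim\begin{cases}\nu&\text{if $\mathcal A$ is isotropic,}\\ \nu\sqrt{1+n/r}&\text{for M2,}\\ \nu\sqrt{d/r}&\text{for LoRA-FA,}\\ \nu\sqrt{d/r}+\nu^2\sqrt{n+r}/r&\text{for LoRA,}\\ \nu\sqrt d+\nu^2\sqrt n&\text{if $\mathcal A$ is basis-free.}\end{cases}$$

### 4.2 Proof Sketch

Write a rescaled output as $X+E$, where $X$ is bi-invariant noise and $E$ is the effect of the data. Accuracy places $X+E$ near $\mathcal C_\gamma$. Because this cone is convex, sums of independent outputs also lie near it.

A normalized sum of about $1+n/r$ copies of rank-$r$ noise is, on average, at least a constant fraction as far from the cone as Gaussian noise. Summing multiplies the mean of $E$ by about $\sqrt{1+n/r}$ and leaves its variance unchanged. Bounding the mean and variance separately gives the last three cases.

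For M2 this argument only gives $\nu\sqrt{d/r}$. To remove $d$, we couple each release with a fresh Gaussian matrix and average out the remaining randomness. Appendix D has the details.

### 4.3 Comparison with DP-GD

*Proof of Theorem 2.* For the upper bounds, combine Theorem 5 with Proposition 3. Since $w\le\sqrt{nd}$, a term $a\nu^2$ in Theorem 5 may be replaced by
$$\min(a\nu^2,\sqrt{nd})\le\nu\sqrt a\,(nd)^{1/4}.$$
For $n=1$, the M2 bound is $O(\nu)$ and the other three classes are isotropic.

For the lower bounds, suppose a member of the class has error at most $1/256$ on $S_k$ with budget $\nu\ge1$. Definition 1 and Theorem 4(a), with $\nu'=\sqrt{kd}/8$, give
$$\Gamma\nu\ge\sqrt{kd}/1024. \tag{2}$$
Apply parts (b) and (d) with $k=n-1$, and part (c) with $k=1$. When $d/r$ is bounded, $\Gamma\ge1$ replaces (c). LoRA contains LoRA-FA, and the basis-free class contains rank-one LoRA. For $n=d$, parts (b) and (d) suffice, so no logarithm is lost. ∎

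**Corollary 6.** Let $n=d\ge2$. The least budget $\nu\ge1$ that gives error at most $1/256$ on $S_{d-1}$ is

- $\Theta(d)$ for DP-GD,
- $\Theta(\sqrt{rd})$ for M2 and LoRA-FA,
- $\Theta(\sqrt r\,d^{1/4})$ for LoRA.

Any Gaussian DP algorithm that attains this error on every rotated copy $(\ell_i(U^\top\cdot V))_i$ needs budget $\Omega(d^{1/4})$. Rank-one LoRA is therefore optimal for this family, up to a constant.

*Proof.* The upper bounds are Proposition 3 and Theorem 4. LoRA has the same error on every rotated copy. The lower bounds follow from Theorem 4(a), inequality (2) and Theorem 2.

For the last claim, draw $U,V$ uniformly, run the algorithm on the rotated records, and map its output $W$ to $U^\top WV$. The resulting algorithm is basis-free, has the same budget, and has error at most $1/256$. Hence (2) applies with $\Gamma\lesssim d^{3/4}$. ∎

The comparison in [9] trains a linear head with $n=10$, $d=2048$ and $r\ge32$. In the regime $r\ge n$, the gain of M2 is bounded by an absolute constant. This is consistent with their measured improvements, but it rules out a gain in our sense that grows with the feature dimension.

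## 5 Discussion and Open Questions

**Related works.** The closest work is [9], which supplies M2, its accounting and the question. Lemma 9 below also borrows their device of splitting a Wishart matrix into an exposed part and a fresh residual. Convergence bounds for randomly projected private SGD appear in [10, 11], and rates that reflect the parameter count are known for private low-rank factorization [22]. Sun et al. [20] recommend freezing one LoRA factor, partly because the noise in the two factors multiplies. Theorem 4(d) shows that the product of the signals can outweigh this. We know of no earlier matching bounds on the advantage of these methods over tuned DP-GD.

Dimension-free guarantees for DP-GD are known under conditions on rank [19], restricted Lipschitz constants [15] and Hessian trace [16]. Talwar et al. [21] use the Gaussian width of a constraint set. Our $w$ is the Gaussian width of the unit ball of a polar cone [1]. Its square is essentially the intrinsic dimension of Li et al. [14], as analysed by Larsen et al. [12].

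The use of (1) follows packing arguments in privacy [3, 7]. Rotation invariance as an obstacle to learning goes back at least to Ng [18]. Factorized models are known to escape it [23] and to favour small nuclear norm [6]. The comparison of Gaussian and Haar matrices in Lemma 8 is in the style of Marcus and Pisier [17].

**Discussion.** Our results concern empirical convex losses with $n\le d$, and do not charge for tuning. The gain is sharp at constant accuracy. At accuracy $\beta$ the comparison costs an additional factor $1/\beta$, which we have not tried to optimize. We also leave open the logarithm in the terms marked $\dagger$.

Theorem 4(a) is specific to isotropic algorithms. Adding a spectral operation to DP-GD, such as singular value thresholding, makes it merely basis-free. It is then governed by the last row of Theorem 2. Whether the extra factor $d^{1/4}$ from training both factors appears in deep networks is a question for future work.

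## Appendix A: Mathematical Preliminaries

**(F1) Gaussian concentration [13].** If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(\Xi)\le1$ and $\Pr[f(\Xi)\ge\mathbb Ef(\Xi)+t]\le e^{-t^2/2}$. If $\Pr[\Xi\in F]\ge\Phi(a)$, then $\Pr[\mathrm{dist}(\Xi,F)\le t]\ge\Phi(a+t)$.

**(F2) Singular values [4].** Let $G$ be an $m_1\times m_2$ standard Gaussian matrix with $m_1\le m_2$. Then $\mathbb E\|G\|_{\rm op}\le\sqrt{m_1}+\sqrt{m_2}$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{m_1}+t$ of $\sqrt{m_2}$.

**(F3) Concentration on $SO(m)$ [13].** For $m\ge2$, uniform $U\in SO(m)$ and $1$-Lipschitz $f$, we have $\Pr[|f(U)-\mathbb Ef(U)|\ge t]\le Ce^{-cmt^2}$. Hence a set $F$ of measure $\pi$ satisfies $\|\mathrm{dist}(U,F)\|_{L^4}\lesssim\sqrt{\log(2/\pi)/m}$.

**(F4) Moments.** The Wishart matrix in M2 has $\mathbb EM=I$ and $\mathbb EM^2=\frac{d+r+1}{r}I$. The Chernoff bound gives $\Pr[\chi_r^2\le xr]\le\sqrt{ex}$.

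Put $p(X)=\operatorname{tr}\big((XX^\top)^2\big)$. An $m_1\times m_2$ standard Gaussian matrix $G$ has $\mathbb Ep(G)=m_1m_2(m_1+m_2+1)$. Hölder's inequality on the singular values gives
$$\mathbb E\|X\|_*\ge\frac{(\mathbb E\|X\|^2)^{3/2}}{(\mathbb Ep(X))^{1/2}},\qquad\text{so}\qquad\mathbb E\|G\|_*\ge\frac{m_1m_2}{\sqrt{m_1+m_2+1}}. \tag{3}$$
Suppose the $X_i$ are independent and centred with identity covariance, and $\sum_i a_i^2=1$. Expanding the quartic form $p$ gives
$$\mathbb Ep\Big(\sum_ia_iX_i\Big)=\sum_ia_i^4\,\mathbb Ep(X_i)+\Big(1-\sum_ia_i^4\Big)\mathbb Ep(\Xi), \tag{4}$$
because the nonzero mixed terms involve only second moments.

## Appendix B: Analysis of DP-GD

*Proof of Proposition 3.* Write $K=K_\gamma$. If $0\in K$, take $\eta=0$. Assume now that $0\notin K$.

**Step 1: a comparator that follows the noise.** Fix $s>0$ and set $\eta T=s\nu$. The accumulated noise $H_t=-\eta\sum_{j\le t}\Xi_j/\nu_j$ then satisfies $H_T\sim s\Xi$.

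Let $P_T$ be the point of $K$ nearest to $H_T$. Put $P_t=\mathbb E[P_T\mid\Xi_1,\dots,\Xi_t]$, which lies in $K$. Then $D_t=P_t-H_t$ is a martingale.

Let $g_t$ be the subgradient of $L$ used at $W_{t-1}$, and put $x_t=W_t-H_t$. Thus $x_0=0$ and $x_t=x_{t-1}-\eta g_t$. By convexity and the martingale property,
$$\mathbb E[L(W_{t-1})-L(P_{t-1})]\le\mathbb E\langle g_t,x_{t-1}-D_{t-1}\rangle=\mathbb E\langle g_t,x_{t-1}-D_T\rangle.$$
Telescoping $\|x_t-D_T\|^2$, as in [25], gives on every sample path
$$\sum_t\langle g_t,x_{t-1}-D_T\rangle\le\frac{\|D_T\|^2}{2\eta}+\frac{\eta T}2 .$$
Divide by $T$, apply Jensen's inequality to the average iterate, and let $T\to\infty$. This gives
$$\mathrm{err}_{\rm GD}(S,\nu)\le\gamma+\frac{s}{2\nu}\,\mathbb E\,\mathrm{dist}^2(\Xi,K/s). \tag{5}$$

**Step 2: choosing the scale.** Let $W^\circ$ be the least-norm point of $K$. Put $D=\|W^\circ\|\le1$, $R=w(\gamma)+1$ and $s=D/(2R)$.

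By (F1) and Chebyshev's inequality, $\mathrm{dist}(\Xi,\mathcal C_\gamma)<2R$ with probability at least $3/4$. With probability at least $1/4$, this holds together with $\langle\Xi,W^\circ\rangle\le0$.

On that event, choose $t\ge0$ and $Y\in K$ with $\|tY-\Xi\|<2R$. Since $\langle Y,W^\circ\rangle\ge D^2$, we get $tD<2R$, that is, $t<1/s$. The point $tY+(1/s-t)W^\circ$ therefore lies in $K/s$, within distance $4R$ of $\Xi$.

A second use of Chebyshev's inequality gives $\mathbb E\,\mathrm{dist}(\Xi,K/s)\le4R+2\le6R$. The second moment is at most $37R^2$, so the last term of (5) is at most $10R/\nu$. ∎

## Appendix C: Proof of Theorem 4

We absorb signs into the Gaussian noise. All LoRA and LoRA-FA steps use $\tau_t=0$. Let $a$ be the first column of the initial $A$, so that $\|a\|^2\sim\chi_r^2/r$. At $W=0$ we have $\nabla h=-e_1e_1^\top$ and $\nabla q=0$.

### C.1 Isotropic algorithms

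If $L(W)\le1/8$, then $W_{11}\ge5/6$ and $q(W)\le1/2$. Hence $W$ lies in the cone $F=\{q(W)<W_{11}\}$, which excludes $0$. By isotropy,
$$\Pr[\mathcal A(S_0)\in F]\le\Pr[\Xi\in F]=:\Phi(-x).$$
Here $x\ge0$, because $\Xi\in F$ requires $\Xi_{11}>0$.

The function $q(\Xi)-\Xi_{11}$ is $\sqrt2$-Lipschitz. By (3) and $k+1\le d$, its mean is at least $\sqrt{kd/2}$. So (F1) gives $\Phi(-x)\le e^{-kd/8}$. Integrating the normal density over $[x,x+1]$ gives $\Phi(-x)\ge e^{-2(x+1)^2}$. Therefore $x+1\ge\sqrt{kd}/4\ge2\nu$.

By (1), $\Pr[\mathcal A(S_k)\in F]\le\Phi(1)<7/8$. The error is thus at least $1/64$. ∎

### C.2 One projected step

One step of M2 outputs $W=\eta(\frac34e_1e_1^\top+\sigma\Xi)M$. One step of LoRA-FA outputs $W=\eta(\frac34e_1a^\top/\|a\|+\Xi/\nu)A$.

In both cases the noise term has rank at most $r$, and its entries have second moment at most $3\eta^2/\nu^2$. The signal term lies in the first row. It contributes $\frac34\eta M_{11}$ or $\frac34\eta\|a\|$ to $W_{11}$. For $\eta\ge1$, (F4) gives
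$$\mathbb Eh(W)\lesssim\eta^{-1/2}+\eta/\nu,\qquad\mathbb Eq(W)\le\sqrt{r/k}\;\mathbb E\|W^\flat\|\lesssim\eta\sqrt{rd}/\nu.$$
Choose $\eta$ large in terms of $\beta$, and then $\nu=C_\beta\sqrt{rd}$. ∎

### C.3 A frozen factor erases its noise

Take $T$ steps with $\eta_t=\eta(2/3)^{t-1}$ and $\nu_t=\bar\nu\ge C\sqrt r$. The records $h$ move only the first row of $B$. The records $q$ move only its second row $\theta$.

The first step adds $\frac34\eta\|a\|$ to $W_{11}$, and later gradients never decrease $W_{11}$. The total noise in $W_{11}$ has second moment at most $2\eta^2/\bar\nu^2$. Hence $\mathbb Eh(W)\lesssim\eta^{-1}+\eta/\bar\nu$.

Let $\mathcal E$ be the event that $AA^\top$ has condition number at most $21/20$ and that the second row of every $\Xi_t$ has norm at most $\bar\nu/16$. For $d\ge Cr$, (F1) and (F2) give
$$\Pr[\mathcal E^c]\le2e^{-cd}+Te^{-c\bar\nu^2}.$$

On $\mathcal E$ and for $\theta\ne0$, the normalized gradient $\theta AA^\top/\|\theta AA^\top\|$ is within $1/20$ of $\theta/\|\theta\|$. To see this, scale $AA^\top$ to have least eigenvalue $1$, and use that projection onto the unit ball is $1$-Lipschitz.

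Suppose $\|\theta_{t-1}\|\le\eta_t/2$. A step of length $\eta_t/4$ towards the origin leaves norm at most $\eta_t/4$. Adding the direction error and the noise,
$$\|\theta_t\|\le\eta_t\Big(\frac14+\frac1{80}+\frac1{16}\Big)\le\frac{\eta_{t+1}}2 .$$
This also holds when $\theta_{t-1}=0$, where the gradient vanishes. By induction, $\|\theta_T\|\le\eta(2/3)^T$ on $\mathcal E$.

Without conditioning, $\|\theta_T\|_{L^4}\lesssim\eta$ and $\mathbb E\|A\|_{\rm op}^4\lesssim(d/r)^2$. Therefore
$$\mathbb Eq(W)=\mathbb E\|\theta_TA\|\lesssim\eta\sqrt{d/r}\,\big((2/3)^T+\Pr[\mathcal E^c]^{1/2}\big).$$
Put $\lambda=\log(ed/r)$. Choose $\eta$, then $T/\lambda$, then $\bar\nu/\sqrt{r\lambda}$ large in terms of $\beta$. For $d\ge C_\beta r$ the error is at most $\beta$, and the budget is $\bar\nu\sqrt T\le C_\beta\sqrt r\,\lambda$. ∎

### C.4 Training both factors

Let $z\ge1$ and $\nu_1=\nu_2=z\sqrt r$. Take one step on $B$ with $\eta_1=8/z$, then one step on $A$ with $\eta_2=z$. The final factors are
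$$B=\frac8z\Big(\frac34\,\frac{e_1a^\top}{\|a\|}+\frac{\Xi}{z\sqrt r}\Big),\qquad A=\tilde A+zv .$$
Here $-v$ is the averaged normalized gradient of the second step, so $\|v\|\le1$. The matrix $\tilde A$ is the initialization plus the second step's noise. Its entries are independent $N(0,2/r)$, and it is independent of $\Xi$.

Let $b^\top$ be the first row of $B$. By Markov's inequality, with probability $1-O(z^{-2})$,
$$\|\Xi^\top e_1\|\le z\sqrt r/4,\qquad\|a\|<z/8,\qquad\|\tilde Ae_1\|\le z/4 .$$
On this event $4/z\le\|b\|\le8/z$. Thus $\langle b,a\rangle<1$, and the hinge is still active at the second step. Hence $v=\frac34be_1^\top/\|b\|+v'$ with $\|v'\|\le1/4$, and
$$W_{11}\ge\|b\|\,(z/2-z/4)\ge1 .$$
Since $\|W_{11}\|_{L^2}\lesssim1$, Cauchy–Schwarz on the complementary event gives $\mathbb Eh(W)\lesssim1/z$.

Next, $W^\flat=\frac{8}{z^2\sqrt r}\,\Xi^\flat(\tilde A+zv)$ has rank at most $\min(k,r)\le2kr/(k+r)$. By (F2),
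$$\mathbb Eq(W)\le\sqrt{\frac{2r}{k+r}}\cdot\frac8{z^2\sqrt r}\Big(\sqrt{2kd}+z(\sqrt k+\sqrt r)\Big)\lesssim\frac1{z^2}\sqrt{\frac{kd}{k+r}}+\frac1z .$$
We have $kd/(k+r)\ge1/2$. Taking $z$ to be a large multiple of $(kd/(k+r))^{1/4}$ therefore gives error at most $\beta$. The budget is $z\sqrt{2r}$. ∎

## Appendix D: Proof of Theorem 5

We may assume $0\notin K_\gamma$. In particular, the output is not identically zero, so the noise scales below are positive. Write $f=\mathrm{dist}(\cdot,\mathcal C_\gamma)$. This function is convex, positively homogeneous and $1$-Lipschitz.

### D.1 Two comparison lemmas

**Lemma 7 (Accurate outputs lie near the cone).** If $W=\mathcal A(S)$ is integrable, then $\mathbb Ef(W)\le\|\mathbb EW\|$.

*Proof.* If $\gamma=0$, then $W\in K_\gamma$ almost surely. Otherwise put $t=2(L(W)-\min L)/\gamma$, so that $\mathbb Et=1$. By Jensen's inequality, $\mathbb EW$ has excess loss at most $\gamma/2$. So $(W+t\,\mathbb EW)/(1+t)$ has excess loss at most $t\gamma/(1+t)\le\gamma$. Hence $W+t\,\mathbb EW\in\mathcal C_\gamma$ and $f(W)\le t\|\mathbb EW\|$. ∎

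**Lemma 8 (From bi-invariant noise to Gaussian noise).** Let $X$ be bi-invariant, with $\mathbb E\|X\|^2=nd$ and $\mathbb Ep(X)\le\kappa nd^2$ for some $\kappa\ge1$. For any square-integrable $E$ on the same probability space,
$$w(\gamma)\le4\|E\|_{L^2}+6\sqrt\kappa\,\big(\|\mathbb EE\|+\mathbb Ef(X+E)\big).$$

*Proof.* Take $j=\lceil\kappa\rceil$ independent copies $(X_i,E_i)$ and put $Y=j^{-1/2}\sum_iX_i$. Subadditivity of $f$ and independence give
$$\mathbb Ef(Y)\le\sqrt j\,\mathbb Ef(X+E)+\sqrt j\,\|\mathbb EE\|+\|E\|_{L^2}.$$
Since $j\le2\kappa$, it remains to prove $\mathbb Ef(\Xi)\le4\,\mathbb Ef(Y)$.

Invariance under signed permutations shows that $X$ is centred with identity covariance. By (4), $\mathbb Ep(Y)\le nd^2+nd(n+d+1)\le4nd^2$. By (3), $\mathbb E\|Y\|_*\ge n\sqrt d/2$.

For $s\in\mathbb R^n$, put $\psi(s)=\mathbb Ef(U\operatorname{diag}(s)V^\top)$. Here $U,V$ are independent uniform orthogonal matrices, and $\operatorname{diag}(s)$ is $n\times d$. The function $\psi$ is convex, positively homogeneous and invariant under signed permutations. For $s\ge0$ it follows that
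$$\frac{\|s\|_1}{n}\,\psi(\mathbf 1)\le\psi(s)\le\|s\|_\infty\,\psi(\mathbf 1).$$
The first inequality averages $s$ over permutations. The second writes $s$ as a convex combination of the vertices of a cube.

Apply these inequalities to the singular values of the bi-invariant matrices $Y$ and $\Xi$. With (F2), they give $\mathbb Ef(Y)\ge\frac12\sqrt d\,\psi(\mathbf 1)$ and $\mathbb Ef(\Xi)\le2\sqrt d\,\psi(\mathbf 1)$. ∎

If the output is a fixed positive multiple of $X+E$, the two lemmas give
$$w(\gamma)\lesssim\|E\|_{L^2}+\sqrt\kappa\,\|\mathbb EE\|. \tag{6}$$

### D.2 LoRA and LoRA-FA

Each final factor is a Gaussian matrix, made of initialization and noise, plus a sum of clipped gradients. Let $s$ be the entrywise standard deviation of the Gaussian part. Summing over the steps that update this factor, the gradient part has norm at most
$$\sum_t|\eta_t|\le\nu\Big(\sum_t\eta_t^2/\nu_t^2\Big)^{1/2}\le\nu s .$$
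So the output is a fixed positive multiple of $(\mathsf B+u)(\mathsf A+v)$. Here $\mathsf B,\mathsf A$ are independent standard Gaussian matrices, and $\|u\|,\|v\|\le\nu$. For LoRA-FA, $v=0$. Put
$$X=\frac{\mathsf{BA}}{\sqrt r},\qquad E=\frac{u\mathsf A+\mathsf Bv+uv}{\sqrt r}.$$

Since $p(X)\le\|\mathsf A\|_{\rm op}^4\,p(\mathsf B)/r^2$, (F2) and (F4) allow $\kappa\lesssim1+n/r$. Also, (F2) gives $\|E\|_{L^2}\lesssim(\nu\sqrt d+\nu^2)/\sqrt r$.

For any fixed $F$ with $\|F\|=1$,
$$\mathbb E\langle F,u\mathsf A\rangle\le\nu\,\mathbb E\|F\mathsf A^\top\|\le\nu\sqrt r .$$
The same bound holds for $\mathsf Bv$. Hence $\|\mathbb EE\|\le2\nu+\nu^2/\sqrt r$.

Now (6) gives the bound for LoRA. When $v=0$ the terms in $\nu^2$ are absent, which gives the bound for LoRA-FA. ∎

### D.3 Isotropic and basis-free algorithms

Markov's inequality gives $\Pr[\mathcal A(S)\in K_\gamma]\ge1/2$. By (1),
$$\Pr[\mathcal A(S_0)\in\mathcal C_\gamma\setminus\{0\}]\ge\pi:=\Phi(-2\nu).$$
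If $\mathcal A$ is isotropic, then $\Pr[\Xi\in\mathcal C_\gamma]\ge\pi$, and (F1) gives $w(\gamma)\le2\nu+1$. This also covers basis-free algorithms when $n=1$.

Now let $\mathcal A$ be basis-free and $n\ge2$. Condition on the singular values of $\mathcal A(S_0)$. For some nonzero choice of them, the bi-invariant matrix $X$ with those singular values lies in $\mathcal C_\gamma$ with probability at least $\pi$. Rescale so that $\|X\|^2=nd$. Then $p(X)\le(nd)^2$, so we may take $\kappa=n$.

Write $X=U\Sigma_\epsilon V^\top$, with independent uniform $U\in SO(n)$, $V\in SO(d)$ and $\epsilon\in\{\pm1\}$. The two diagonal matrices $\Sigma_{\pm1}$ differ only in the sign of their smallest singular value, which is at most $\sqrt d$. For one of them, call it $\Sigma$, the closed set
$$\mathcal S=\{(U,V):U\Sigma V^\top\in\mathcal C_\gamma\}$$
has measure at least $\pi$.

The matrices $V$ whose slice of $\mathcal S$ has measure at least $\pi/2$ form a closed set of measure at least $\pi/2$. Move $V$ to a nearest point $V+v$ of this set. Then move $U$ to a nearest point $U+u$ of the slice at $V+v$, making both choices measurably. By (F3) and $\nu\ge1$,
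$$\|v\|_{L^4}\lesssim\nu/\sqrt d,\qquad\|u\|_{L^4}\lesssim\nu/\sqrt n .$$
By construction $X+E\in\mathcal C_\gamma$, where
$$E=U(\Sigma-\Sigma_\epsilon)V^\top+u\Sigma V^\top+U\Sigma v^\top+u\Sigma v^\top .$$
Since $\|\Sigma\|_{\rm op}\le\sqrt{nd}$, the four terms have $L^2$ norms $O(\sqrt d)$, $O(\nu\sqrt d)$, $O(\nu\sqrt n)$ and $O(\nu^2)$.

The first term has mean zero. For fixed $F$ with $\|F\|=1$, we have $\mathbb E\|FV\Sigma^\top\|^2=n$ and $\mathbb E\|F^\top U\Sigma\|^2=d$. By Cauchy–Schwarz, the second and third terms have means of norm $O(\nu)$. Hence $\|\mathbb EE\|\lesssim\nu^2$, and Lemma 8 gives $w(\gamma)\lesssim\nu\sqrt d+\nu^2\sqrt n$. ∎

### D.4 The mechanism M2

Write $W=\sum_t\eta_tY_t$ and $\omega^2=\sum_t\eta_t^2/\nu_t^2$. Then
$$\|\mathbb EW\|\le\sum_t|\eta_t|\le\omega\nu .$$

**Case $d\le100n$.** Put $\rho=\omega\sqrt{(d+r+1)/d}$ and
$$X=\rho^{-1}\sum_t\eta_t\sigma_t\Xi_tM_t,\qquad E=\rho^{-1}\sum_t\eta_tg_tM_t .$$
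Then $W=\rho(X+E)$ and $X$ is bi-invariant. By (F4), $\mathbb E\|X\|^2=nd$, $\|\mathbb EE\|\le\nu$ and $\|E\|_{L^2}\lesssim\nu\sqrt{d/r}$.

If $P$ projects onto the range of $M$, then $p(\Xi M)\le\|M\|_{\rm op}^4\,p(\Xi P)$. So $\mathbb Ep(\Xi M)\lesssim(d/r)^4nr(n+r)$, and (4) allows $\kappa\lesssim1+n/r$. Now (6) gives $w(\gamma)\lesssim\nu\sqrt{d/r}\lesssim\nu\sqrt{n/r}$.

**Case $d>100n$.** Put $c_\star=\frac18\sqrt{r/(n+r+1)}$. We first treat a single release.

**Lemma 9 (Gaussian part of a release).** Let $d>100n$ and $\sigma=\sqrt{r/d}/\nu_t$, and fix $g$ with $\|g\|\le1$. The matrix $Y=(g+\sigma\Xi)M$ can be coupled with a standard Gaussian matrix $\Psi'$ so that
$$\mathbb E[Y\mid\Psi']=g+\frac{c_\star}{\nu_t}(I-\mathcal K)\Psi' .$$
Here $\mathcal K$ is an orthogonal projector on $\mathbb R^{n\times d}$, determined by $g$ and $\nu_t$, of rank at most $16n\nu_t^2/r$.

*Proof.* Write $H=g+\sigma\Xi=RQ$, where $R=(HH^\top)^{1/2}$ and $QQ^\top=I_n$. Put $\Pi=I-Q^\top Q$, and recall that $M=ZZ^\top/r$.

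Given $H$, the matrix $G=QZ$ is an $n\times r$ standard Gaussian matrix independent of $\Pi Z$. We may therefore generate $Y$ as
$$Y=\tfrac1rRGG^\top Q+\tfrac1rR\,(GG^\top)^{1/2}\,\Psi\,\Pi,$$
with $H,G,\Psi$ independent and $\Psi$ an $n\times d$ standard Gaussian matrix. By rotation invariance, $\mathbb E(GG^\top)^{1/2}$ is a multiple of the identity. Thus $\mathbb E[Y\mid\Psi]=g+\mathcal T\Psi$, where by (3)
$$\mathcal TF=\zeta\,\mathbb E[RF\Pi],\qquad\zeta=\frac{\mathbb E\|G\|_*}{nr}\ge\frac1{\sqrt{n+r+1}} .$$
The operator $\mathcal T$ is self-adjoint and positive semidefinite, with $\langle F,\mathcal TF\rangle=\zeta\,\mathbb E\|R^{1/2}F\Pi\|^2$.

We next count its small eigenvalues. On the kernel of $g$, which has dimension at least $d-n$, the matrix $H$ equals $\sigma\Xi$. By (F2), the event $\mathcal E=\{R\succeq\frac12\sigma\sqrt d\,I\}$ therefore has probability at least $3/4$.

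On $\mathcal E$ we have $Q^\top Q\preceq4H^\top H/(\sigma^2d)$. Also, $\mathbb EH^\top H=g^\top g+n\sigma^2I$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\Pi]\succeq\Big(\frac34-\frac{4n}d\Big)I-\frac{4g^\top g}{\sigma^2d}\succeq\frac12I-\frac{4\nu_t^2}{r}g^\top g .$$
By its trace, the matrix $4\nu_t^2g^\top g/r$ has at most $16\nu_t^2/r$ eigenvalues above $1/4$. If the rows of $F$ are orthogonal to the corresponding eigenvectors, then
$$\langle F,\mathcal TF\rangle\ge\frac{\zeta\sigma\sqrt d}{8}\|F\|^2\ge\frac{c_\star}{\nu_t}\|F\|^2 .$$
Let $\mathcal K$ be the spectral projector of $\mathcal T$ for eigenvalues below $c_\star/\nu_t$. By the min–max principle, its rank is at most $16n\nu_t^2/r$.

Let $\mathcal J$ equal $(c_\star/\nu_t)\mathcal T^{-1}$ on the range of $I-\mathcal K$, and zero on the range of $\mathcal K$. Then $0\preceq\mathcal J\preceq I$. With a further independent standard Gaussian matrix $\Psi''$, set
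$$\Psi'=\mathcal J\Psi+(I-\mathcal J^2)^{1/2}\Psi'' .$$
This matrix is standard Gaussian, and $\mathbb E[\Psi\mid\Psi']=\mathcal J\Psi'$. So $\mathbb E[Y\mid\Psi']=g+\mathcal{TJ}\Psi'$, as claimed. ∎

Apply Lemma 9 at each step, conditionally on all earlier randomness. Each $\Psi'_t$ is standard Gaussian and independent of the past, while $g_t$ and $\mathcal K_t$ are determined by the past.

Let $\mathcal G$ be the $\sigma$-field generated by all the $\Psi'_t$. The matrices $\Psi'_s$ with $s>t$ are independent of everything up to step $t$. The tower property therefore gives
$$\mathbb E[W\mid\mathcal G]=c_\star\sum_t\frac{\eta_t}{\nu_t}\Psi'_t+\mathbb E\Big[\sum_t\eta_tg_t-c_\star\sum_t\frac{\eta_t}{\nu_t}\mathcal K_t\Psi'_t\;\Big|\;\mathcal G\Big].$$
The first term has the law of $c_\star\omega\,\Xi$. The sum $\sum_t\eta_tg_t$ has norm at most $\omega\nu$. The last term inside the expectation is a martingale sum, with second moment at most $16c_\star^2\omega^2n\nu^2/r$.

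By Jensen's inequality and Lemma 7, $\mathbb Ef(\mathbb E[W\mid\mathcal G])\le\mathbb Ef(W)\le\omega\nu$. Since $f$ is $1$-Lipschitz,
$$c_\star\omega\,w(\gamma)\le2\omega\nu+4c_\star\omega\nu\sqrt{n/r}.$$
Dividing by $c_\star\omega$ gives $w(\gamma)\lesssim\nu\sqrt{1+n/r}$. ∎
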